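# Optimal Overshoot in Tracking Control of Fully-actuated Mechanical port-Hamiltonian Systems with Periodic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the least overshoot with which a fully-actuated mechanical port-Hamiltonian (pH) system can track every reference whose momentum is bounded by $\omega$. The inertia matrix is smooth and periodic, forces and reference accelerations are unconstrained, and the error is measured in position and momentum. For $n$ degrees of freedom, the least overshoot is of the order of a power of $\omega$, and the exponent is one of
$$0,\ \tfrac12,\ \tfrac34,\ \tfrac78,\ \dots,\ 1-2^{1-n},\ 1 .$$
For $n\ge2$ all of these occur, and the last one is generic. The lower bound holds for arbitrary controllers. It is attained, up to a constant factor, by a sliding-manifold controller with gains tuned to $\omega$. Finally, we show that a SCARA robot has exponent $1$ unless it satisfies a mass-balance condition, in which case the exponent is $1/2$.

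**Keywords:** Trajectory tracking control, port-Hamiltonian systems, performance limitations, peaking, sliding manifold, contraction

## 1. Introduction

Exponential trajectory tracking of fully-actuated mechanical systems can be achieved by many methods. In the Euler-Lagrange setting, the standard ones are computed torque and the sliding variable of Slotine and Li (1987). In the pH setting, there are designs based on canonical transformations (Fujimoto et al., 2003), changes of momentum (Romero et al., 2015; Ferguson et al., 2019) and contraction (Yaghmaei and Yazdanpanah, 2017; Reyes-Báez et al., 2022; Jia et al., 2026).

In Reyes-Báez et al. (2017), a sliding manifold is made attractive by partial contraction. The resulting estimate is independent of the reference, but it is expressed in the position error and the sliding variable. For the error in the pH state $x=(q,p)$, it gives an overshoot bound of order $\omega^2$, where $\omega$ bounds the reference momentum. Proposition 2 of that paper further states that the controller shrinks a fixed Riemannian distance between $x$ and the reference. This suggests that the dependence on $\omega$ might be removed.

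Existing results do not tell how much of this dependence is necessary. In Chan-Zheng et al. (2022), upper bounds on the overshoot are given for passivity-based regulators. The peaking studied by Sussmann and Kokotović (1991) is caused by a large convergence rate, whereas here the rate is fixed. Closest to our question is Yi et al. (2020), where necessary conditions for tracking all references are given in terms of the control contraction metrics of Manchester and Slotine (2017). These conditions are qualitative. We know of no earlier sharp bound in terms of the speed of the reference.

In this paper we find the exact order for every smooth periodic inertia matrix. We associate to it a *depth* $k\in\{1,\dots,n,\infty\}$, which is the least number of blocks in a triangular form of $\dot q=M^{-1}(q)p$. With unconstrained forces and reference accelerations, the least overshoot in $(q,p)$ is of order $\omega^{1-2^{1-k}}$.

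Roughly speaking, an error in one block drives the next block, and a larger error takes longer to remove. The amplification is therefore squared from block to block. The main work is to prove that nothing else can happen. We show that the absence of a triangular form forces exponential instability along some reference, and that in a minimal form the blocks can be excited one at a time. Both facts use the topology of the torus.

## 2. Preliminaries

### 2.1 Mechanical port-Hamiltonian systems

Consider the system
$$\dot q=M^{-1}(q)p,\qquad \dot p=-\frac{\partial H}{\partial q}-D(q)\frac{\partial H}{\partial p}+G(q)u, \tag{1}$$
with $x=(q,p)\in\mathbb R^{2n}$ and $H=\frac12p^\top M^{-1}(q)p+V(q)$. All data are smooth and $G$ is invertible. The matrix $M=M^\top>0$ is $2\pi$-periodic in each coordinate. This covers revolute joints, with angles taken as real numbers, and coordinates on which $M$ does not depend.

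A *reference of speed* $\omega\ge1$ is a smooth curve $x_d=(q_d,p_d)$ with $p_d=M(q_d)\dot q_d$ and $|p_d(t)|\le\omega$ for all $t\ge0$. A tilde denotes the deviation from the reference. The letter $c$ denotes positive constants that are independent of $\omega$, the reference and the initial state.

**Definition 1.** For $\beta\ge0$, the *least overshoot* $\Gamma_\beta(\omega)$ is the infimum of all $C$ with the following property. For every reference of speed $\omega$ and every initial state, some input gives
$$|\tilde x(t)|\le Ce^{-\beta t}|\tilde x(0)|\qquad\text{for all }t\ge0. \tag{2}$$

The input may depend on the whole future of the reference. Thus, a lower bound on $\Gamma_\beta$ applies to every controller.

**Definition 2.** A *triangular form with $k$ blocks* is a smooth diffeomorphism $z=\Psi(q)$ of $\mathbb R^n$ with periodic Jacobian, together with a splitting $z=(z_1,\dots,z_k)$ into nonempty blocks, such that $\dot q=M^{-1}(q)p$ becomes
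$$\dot z_j=B_j(z_1,\dots,z_{j-1})\,p,\qquad j=1,\dots,k. \tag{3}$$
The *depth* of $M$ is the least such $k$. It is $\infty$ if there is no triangular form.

We abbreviate (3) as $\dot z=B(z)p$. By periodicity, $\Psi$ is bi-Lipschitz, and $B$, $B^{-1}$ and the derivatives of $B$ are bounded.

### 2.2 Manoeuvres and their variational system

Let $X_1,\dots,X_n$ be the columns of $M^{-1}$, regarded as vector fields on $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$. A *manoeuvre* of length $\ell$ is a smooth function $w:[0,\ell]\to\mathbb R^n$ with $|w|\le1$ that vanishes near both ends. It acts on $\mathbb T^n$ through the end-point map $g$ of
$$\frac{dq}{ds}=\sum_i w_i(s)X_i(q),$$
and we also denote it by $g$.

Concatenation and reversal show that these maps form a group, which contains the flows of the $X_i$. By following straight segments, any two points can be joined by a manoeuvre of length at most a fixed $\ell_0$.

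**Lemma 1.** Let $\Phi$ be the transition matrix of the variational system along a trajectory of a manoeuvre of length $\ell$, written in the coordinates $q$ or in a fixed triangular form. Then, for every complex row vector $\eta$,
$$|\eta\Phi(\ell,0)|\le c\,\Gamma_0(\omega)\Big(|\eta|+\frac1\omega\int_0^\ell|\eta\Phi(\ell,s)|\,ds\Big), \tag{4}$$
where $c$ does not depend on the manoeuvre.

*Proof:* In the coordinates $q$, put $z=q$ and $B=M^{-1}$. Follow the trajectory with the reference $p_d(t)=\omega w(\omega t)$, and let the reference rest afterwards. Start from $\tilde z(0)=\varepsilon\xi$ and $\tilde p(0)=0$, where $|\xi|=1$.

For $C>\Gamma_0(\omega)$, some input keeps $|\tilde z|+|\tilde p|\le cC\varepsilon$. In the time $s=\omega t$,
$$\frac{d\tilde z}{ds}=\frac{\partial (Bw)}{\partial z}(z_d)\,\tilde z+\frac1\omega B(z)\tilde p+O(\varepsilon^2).$$
Hence
$$\varepsilon\Phi(\ell,0)\xi=\tilde z|_{s=\ell}-\frac1\omega\int_0^\ell\Phi(\ell,s)B\tilde p\,ds+O(\varepsilon^2).$$
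Multiply by $\eta/\varepsilon$ and let $\varepsilon\to0$, with the manoeuvre and $C$ fixed. Then take the supremum over $\xi$ and let $C\to\Gamma_0(\omega)$. ∎

### 2.3 Reduction by symmetries

We will divide $\mathbb T^n$ repeatedly by the symmetries of the $X_i$. To that end, call $Y$ *admissible* if it is a closed, connected, oriented manifold of dimension $m\ge1$, it has a map of nonzero degree to $\mathbb T^m$, and it carries vector fields $X_1,\dots,X_n$ that span every tangent space. Manoeuvres act transitively on such a $Y$. Put
$$R_y=\{dg(y):\ gy=y\}\subset GL(T_yY),$$
and let $\mathfrak a$ be the Lie algebra of vector fields that commute with all the $X_i$.

A vector or subspace at $y$ that is invariant under $R_y$ extends to a vector field or subbundle that is invariant under all manoeuvres. The same holds for an invariant inner product on such a subspace. These extensions are smooth, because $t\mapsto e^{t_1X_1}\cdots e^{t_nX_n}y'$ is a submersion at $t=0$ for every $y'$.

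The next lemma uses the technique of Bochner (1946), applied to a sum of squares of Lie derivatives as in Elworthy et al. (1999). Its last item rests on a classical argument for linear groups (see Conze and Guivarc'h, 1974).

**Lemma 2.** Let $Y$ be admissible and $y\in Y$.

1. If $E\subset T_yY$ is an $R_y$-invariant subspace and $R_y|_E$ is bounded, then every vector of $E$ is the value at $y$ of an element of $\mathfrak a$.
2. The algebra $\mathfrak a$ generates a free action of a torus $A$ that commutes with all manoeuvres. There is a closed, $A$-invariant, $\mathfrak a$-valued one-form $\alpha$ with $\alpha(Z)=Z$ for $Z\in\mathfrak a$. The quotient $Y/A$ is admissible or is a point.
3. If $\mathfrak a=0$, some element of $R_y$ has an eigenvalue of modulus greater than one.

*Proof:* The operator $\Delta=\sum_iX_i^2$ is a Laplacian plus a first-order term, so it has index zero. By the maximum principle, its kernel consists of the constants, and the constant $1$ is not in its range. Every smooth function is therefore of the form $\Delta f+\text{const}$.

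Take a smooth $\psi:Y\to\mathbb T^m$ of nonzero degree. Its components $\psi^\nu$ are locally defined up to constants, so each $\Delta\psi^\nu$ is a function on $Y$. Adding real functions to the $\psi^\nu$ preserves the degree, and so we may assume that each $\Delta\psi^\nu$ is constant. Then
$$\sum_i\mathcal L_{X_i}^2\,d\psi^\nu=0. \tag{5}$$
Since the degree is nonzero, $d\psi$ is invertible at some point $y_*$.

(1) A bounded linear group preserves an inner product. Thus $E$ extends to an invariant subbundle $\mathcal E$ with an invariant metric. The operators $\mathcal L_{X_i}$ act on sections of $\mathcal E^*$, are compatible with the metric, and commute with restriction of one-forms. For $\vartheta=d\psi^\nu|_{\mathcal E}$, equation (5) gives
$$\Delta|\vartheta|^2=2\sum_i|\mathcal L_{X_i}\vartheta|^2\ge0 .$$
By the strong maximum principle $|\vartheta|^2$ is constant, and so $\mathcal L_{X_i}\vartheta=0$ for all $i$.

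The sections $d\psi^\nu|_{\mathcal E}$ are thus invariant under manoeuvres. They span $\mathcal E^*$ at $y_*$, and hence everywhere by transitivity. So $R_y$ acts trivially on $E$. Each vector of $E$ then extends to an invariant vector field, which belongs to $\mathfrak a$.

(2) Elements of $\mathfrak a$ are invariant under manoeuvres, so a nonzero one vanishes nowhere. Apply the preceding argument to $E=\{Z(y):Z\in\mathfrak a\}$. It shows that $d\psi(Z)$ is constant for each $Z\in\mathfrak a$. Evaluation at $y_*$ shows that $Z\mapsto d\psi(Z)$ is injective. As $d\psi$ is closed, $d\psi([Z,Z'])=0$, and $\mathfrak a$ is abelian.

The diffeomorphisms that commute with all manoeuvres form a closed group of isometries of the metric dual to $\sum_iX_i\otimes X_i$. The isometry group of a closed Riemannian manifold is a compact Lie group (Myers and Steenrod, 1939). Our group is therefore a compact Lie group with Lie algebra $\mathfrak a$, and its identity component $A$ is a torus. It acts freely because it commutes with a transitive group.

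Define $\alpha$ by composing $d\psi$ with a left inverse of $Z\mapsto d\psi(Z)$. It is closed, and it is $A$-invariant by Cartan's formula.

Finally, $\psi(e^Zy')=\psi(y')+d\psi(Z)$ for all $y'$. So $\psi$ is equivariant for a homomorphism $\chi:A\to\mathbb T^m$ with finite kernel. It induces a map $\psi'$ from the oriented manifold $Y/A$ to the torus $\mathbb T^m/\chi(A)$, which has the same dimension. On each orbit, $\psi$ covers a coset of $\chi(A)$ with $|\ker\chi|$ sheets. Thus $\deg\psi=\pm|\ker\chi|\deg\psi'$, and $\deg\psi'\neq0$. The $X_i$ project to spanning vector fields on $Y/A$.

(3) Suppose that no eigenvalue has modulus greater than one. Let $E\neq0$ be a minimal invariant subspace. The algebra spanned by $R_y|_E$ acts irreducibly, so it is simple by Wedderburn's theorem. The kernel of its trace form $(h,h')\mapsto\operatorname{tr}(hh')$ is an ideal that does not contain the identity, and hence it is zero.

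Choose a basis $h_\nu\in R_y|_E$ of this algebra. The numbers $\operatorname{tr}(hh_\nu)$ are then linear coordinates of $h$. For $h\in R_y|_E$ they are bounded by $\dim E$. So $R_y|_E$ is bounded, and item 1 gives $\mathfrak a\ne0$. ∎

Starting from $\mathbb T^n$, we take quotients as long as $\mathfrak a\neq0$. Either the reduction *stalls* at an admissible $Y$ with $\mathfrak a=0$, or it *ends* after $r\le n$ steps:
$$\mathbb T^n=Y_r\to Y_{r-1}\to\dots\to Y_0=\{\text{point}\},\qquad Y_{j-1}=Y_j/A_j. \tag{6}$$
This is analogous to the tower of isometric extensions in Furstenberg (1963).

Suppose that the reduction ends. Let $\mathfrak a_j$ and $\alpha_j$ be the algebra and the form on $Y_j$, and use the same symbols for pull-backs. Then $(\alpha_1,\dots,\alpha_j)$ is a coframe on $Y_j$.

On $\mathbb R^n$ we can write $\alpha_j=dz_j$. The Jacobian of $\Psi=(z_1,\dots,z_r)$ is periodic and has a bounded inverse, so $\Psi$ is a diffeomorphism by Hadamard's global inverse function theorem. The function $\alpha_j(X_i)$ is $A_j$-invariant. It therefore comes from $Y_{j-1}$ and depends only on $z_1,\dots,z_{j-1}$. Thus, **$\Psi$ is a triangular form with $r$ blocks.**

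For a manoeuvre $g$ and $0\le j<r$, Cartan's formula gives
$$g^*\alpha_{j+1}=\alpha_{j+1}+d\varphi_g,\qquad \varphi_g(y)=\int_0^\ell\sum_iw_i(s)\,\alpha_{j+1}(X_i)(y(s))\,ds, \tag{7}$$
where $y(s)$ is the trajectory from $y$ in $Y_j$. The Jacobian $J_g$ in the coframe $(\alpha_1,\dots,\alpha_r)$ is thus block lower triangular with identity diagonal blocks. Its block row $j+1$ is a function on $Y_j$.

For a fixed $j\ge1$, denote by $F_g$ its block $(j+1,j)$, and by $J_g^{(j)}$ its leading $j\times j$ blocks. The latter is the Jacobian of $g$ on $Y_j$, and it is a function on $Y_{j-1}$. By the chain rule,
$$F_{gh}=F_g\circ h+F_h. \tag{8}$$

The following lemma shows that block $j$ can drive block $j+1$ while the first $j$ blocks are left unchanged.

**Lemma 3.** Suppose that the reduction ends. Let $1\le j<r$ and $0\ne v\in\mathfrak a_j$. Then there are $y\in Y_j$ and a manoeuvre $g$ with
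$$gy=y,\qquad J_g^{(j)}(y)=I,\qquad F_g(y)v\ne0 .$$

*Proof:* Fix $y\in Y_j$ and a point $\hat y\in Y_{j+1}$ above it. Suppose that $F_g(y)v=0$ whenever $gy=y$. Then the tangent vector at $\hat y$ with components $(0,\dots,0,v,0)$ is fixed by $R_{\hat y}$. By Lemma 2(1) it is tangent to the $A_{j+1}$-orbit, which contradicts $v\neq0$. So some $g$ satisfies $gy=y$ and $F_g(y)v\ne0$.

This $g$ fixes every point of the orbit $A_jy$. Put $f_g(\tau)=F_g(\tau y)v$ for $\tau\in A_j$. By (7), $f_g$ is the derivative of $\varphi_g$ along the generator $v$, so it has mean zero on $A_j$. Since it is not zero, it is not constant.

Choose $\tau_0\in A_j$ with dense powers, and a manoeuvre $h$ with $hy=\tau_0y$. Then $h$ acts on the orbit as translation by $\tau_0$. The commutator $\hat g=h^{-1}ghg^{-1}$ fixes the orbit pointwise, and (8) gives
$$f_{\hat g}(\tau)=f_g(\tau_0\tau)-f_g(\tau).$$
This function is not identically zero, because $f_g$ is continuous and not constant. It again has mean zero, so the step can be repeated.

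The matrices $J_g^{(j)}$ and $J_h^{(j)}$ are constant on the orbit, so $J_{\hat g}^{(j)}$ is their commutator there. Each commutator of block unitriangular matrices removes one more subdiagonal. After $j-1$ steps we obtain a manoeuvre with $J^{(j)}=I$ on the orbit and $f\not\equiv0$. It remains to replace $y$ by a point of the orbit where $f\neq0$. ∎

## 3. Optimal trajectory tracking controller

*Control objective:* Given $\beta\ge0$ and $\omega\ge1$, achieve (2) with $C$ within a constant factor of $\Gamma_\beta(\omega)$.

Let $k$ be the depth of $M$, and put
$$\gamma=\omega^{1-2^{1-k}},$$
with $\gamma=\omega$ if $k=\infty$. As in Reyes-Báez et al. (2017), we use a sliding variable $\sigma=p-p_r$ and split the input as $u=u_{eq}+u_{at}$. We take
$$Gu_{eq}=\dot p_r+\frac{\partial H}{\partial q}+D\frac{\partial H}{\partial p},\qquad Gu_{at}=-(\beta+\gamma)\sigma. \tag{9}$$

If $k=\infty$, the auxiliary momentum is the one corresponding to Slotine and Li (1987),
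$$p_r=M(q)(\dot q_d-\beta\tilde q). \tag{10}$$

For finite depth, we need the weights
$$a_j=\rho^{\,2^{j-1}-1},\qquad\text{so that}\quad a_1=1,\quad a_{j+1}=\rho a_j^2. \tag{11}$$
Fix a triangular form with $k$ blocks, and a constant $b$ with $|B_j(z)-B_j(z')|\le b\sum_{i<j}|z_i-z_i'|$. Choose $\rho=\omega^{2^{1-k}}$, which gives $a_k=\omega/\rho=\gamma$. Define
$$p_r=p_d-B^{-1}(z)K\tilde z,\qquad K=\operatorname{diag}(\kappa_jI),\qquad \kappa_j=\beta+b\omega\sum_{i>j}\frac{a_j}{a_i}. \tag{12}$$
In both cases, (9) is a smooth static function of $x$, $x_d$ and $\dot x_d$.

**Proposition 1.** Consider system (1) with a smooth periodic inertia matrix of depth $k$, and fix $\beta\ge0$. Then,

1. The control law (9) achieves (2) with $C=c\gamma$, for every reference of speed $\omega$ and every initial state.
2. No controller does better in order: $\Gamma_\beta(\omega)\ge\Gamma_0(\omega)\ge\gamma/c$ for all $\omega\geq 1$.
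3. Each depth $1,\dots,n$ occurs. For $n\ge2$, the depth is infinite on a $C^1$-open and dense set of smooth periodic inertia matrices.

*Proof:*

**(1)** In closed loop, $\dot\sigma=-(\beta+\gamma)\sigma$. We exhibit a function $U\ge0$ such that
$$U\le c|\tilde q|,\qquad |\tilde q|+|p_r-p_d|\le c\gamma U,\qquad \dot U\le-\beta U+c|\sigma|\ \text{ a.e.} \tag{13}$$

For (10), take $U=|\tilde q|$. Then (13) follows from $\dot{\tilde q}=-\beta\tilde q+M^{-1}\sigma$ and the Lipschitz continuity of $M$.

For (12), take $U=\sum_j|\tilde z_j|/a_j$. The first inequality holds because $a_j\ge1$. The second follows from $a_j\le\gamma$ and
$$\kappa_ja_j\le\beta\gamma+kb\omega\,a_j^2/a_{j+1}=(\beta+kb)\gamma .$$
For the third, the error system is
$$\dot{\tilde z}=-K\tilde z+\big(B(z)-B(z_d)\big)p_d+B(z)\sigma .$$
Therefore,
$$\dot U\le\sum_j\Big(-\frac{\kappa_j}{a_j}+b\omega\sum_{i>j}\frac1{a_i}\Big)|\tilde z_j|+c|\sigma|=-\beta U+c|\sigma| .$$

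Now (13) gives $|\sigma(0)|\le c\gamma|\tilde x(0)|$ and
$$U(t)\le e^{-\beta t}\big(U(0)+c|\sigma(0)|/\gamma\big)\le ce^{-\beta t}|\tilde x(0)| .$$
Since $|\tilde x|\le|\sigma|+c\gamma U$, solutions exist for all $t\geq 0$ and satisfy (2) with $C=c\gamma$.

**(2)** Clearly $\Gamma_\beta\ge\Gamma_0\ge1$. We distinguish the two outcomes of the reduction.

*The reduction stalls at $Y$.* By Lemma 2(3), there are a manoeuvre $g$ of length $\ell$, a fixed point $y\in Y$ and a complex covector $\eta_0\ne0$ with $\eta_0\,dg(y)=\lambda\eta_0$ and $|\lambda|>1$. Repeat $g$ a number $N$ of times, starting above $y$. Let $\eta$ be the pull-back of $\eta_0$ at the end point.

The projection $\mathbb T^n\to Y$ is a submersion of compact manifolds and commutes with manoeuvres. Thus $|\eta|\le c$ and $|\eta\Phi(N\ell,0)|\ge|\lambda|^N/c$. During the $i$-th repetition, $|\eta\Phi(N\ell,s)|\le c|\lambda|^{N-i}$. Lemma 1 yields
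$$|\lambda|^N\le c\,\Gamma_0(\omega)\big(1+|\lambda|^N/\omega\big).$$
Letting $N\to\infty$ gives $\Gamma_0(\omega)\ge\omega/c$. By item 1 the depth must be infinite, so this is the required bound.

*The reduction ends after $r$ steps.* We have constructed a triangular form with $r$ blocks, so $k\le r$. It suffices to prove
$$\Gamma_0(\omega)\ge\omega^{1-2^{1-r}}/c, \tag{14}$$
which together with item 1 also shows that $k=r$. Since $\Gamma_0\geq1$, we may assume that $r\ge2$ and that $\omega$ is large.

Choose $0\neq v_1\in\mathfrak a_1$. For $j=1,\dots,r-1$, apply Lemma 3 to $v_j$ to obtain $y_j$ and $g_j$. Set $F_j=F_{g_j}(y_j)$ and $v_{j+1}=F_jv_j\ne0$. These choices do not depend on $\omega$, and
$$F_{r-1}\cdots F_1\ne0. \tag{15}$$

Use the weights (11) with the integer $\rho=\lfloor\omega^{2^{1-r}}\rfloor$, and put $L_j=a_{j+1}/a_j=\rho a_j$. Then $L_1=\rho$ and $L_{j+1}=L_j^2$.

Consider a manoeuvre with phases $j=1,\dots,r-1$. Phase $j$ consists of a transfer of length at most $\ell_0$ to a point above $y_j$, followed by $L_j$ repetitions of $g_j$. Let $\ell$ be the total length. We estimate both sides of (4) in the coordinates $z$.

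Every repetition of $g_j$ starts above $y_j$. At such a point, $J_{g_j}-I$ is uniformly bounded and strictly block lower triangular. Its first $j$ block rows vanish, and its block $(j+1,j)$ equals $F_j$. Let $N_j$ be the matrix whose only nonzero block is this one.

For the left side, put $W=\operatorname{diag}(a_iI)$. The conjugation $J\mapsto W^{-1}JW$ multiplies block $(i,l)$ by $a_l/a_i$. It turns the Jacobian of a transfer into $I+O(1/\rho)$. For $g_j$, the factor is $1/L_j$ on block $(j+1,j)$, and at most $1/(\rho L_j)$ on every other nonzero off-diagonal block. Each repetition thus becomes
$$I+\frac{N_j+O(1/\rho)}{L_j}.$$
As $N_j^2=0$, a product of $L_j$ such matrices equals $I+N_j+O(1/\rho)$. Hence
$$W^{-1}\Phi(\ell,0)W=(I+N_{r-1})\cdots(I+N_1)+O(1/\rho).$$
Block $(r,1)$ of the product on the right is (15). For large $\omega$ we obtain
$$|\Phi(\ell,0)|\ge a_r/c. \tag{16}$$

For the right side, let $s$ belong to phase $j$, and put $W_j=\operatorname{diag}(\max\{a_i,a_j\}I)$. These weights are nondecreasing in $i$. After conjugation by $W_j$, the Jacobians of the transfers therefore remain bounded, as does that of the part of a transfer or repetition left at time $s$.

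A complete repetition of $g_i$, with $i\ge j$, has off-diagonal blocks only in rows $l\ge i+1$. These are multiplied by at most $a_{l-1}/a_l\le1/L_i$. Such a repetition becomes $I+O(1/L_i)$, and there are at most $L_i$ of them. Thus $W_j^{-1}\Phi(\ell,s)W_j$ is bounded, and
$$|\Phi(\ell,s)|\le c\,a_r/a_j .$$
Phase $j$ has length at most $cL_j=c\rho a_j$. Summing over the phases gives
$$\int_0^\ell|\Phi(\ell,s)|\,ds\le c\rho a_r=c\rho^{\,2^{r-1}}\le c\omega. \tag{17}$$

Substituting (16) and (17) in (4), for a suitable unit $\eta$, yields $a_r\le c\,\Gamma_0(\omega)$. This is (14).

**(3)** Suppose that $M$ has a triangular form with $k'$ blocks, and fix $y\in\mathbb T^n$. Since $d\Psi$ is periodic, $d\Psi(y)$ conjugates all elements of $R_y$ to block unitriangular matrices. They therefore have determinant one, and
$$(h_1-I)\cdots(h_{k'}-I)=0\qquad\text{for all }h_1,\dots,h_{k'}\in R_y. \tag{18}$$

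For $1\le k\le n$, take
$$M^{-1}(q)=\operatorname{diag}\big(1,\ 2+\sin q_1,\ \dots,\ 2+\sin q_{k-1},\ 1,\dots,1\big).$$
Placing the last $n-k$ coordinates in the first block gives a triangular form with $k$ blocks. For $1\le j<k$, the time-$\pi$ flow of $X_{j+1}$ fixes the origin of $\mathbb T^n$, with Jacobian $I+\pi e_{j+1}e_j^\top$. The product of the $k-1$ matrices $e_{j+1}e_j^\top$, in decreasing order of $j$, is nonzero. By (18), the depth is exactly $k$.

For genericity, consider the one-form
$$\varpi=\sum_{i,j,l}(M^{-1})_{ij}\frac{\partial M_{jl}}{\partial q_i}\,dq_l .$$
For a constant vector $w$, we have $\operatorname{div}(M^{-1}w)=-\varpi(M^{-1}w)$. By Liouville's formula, a manoeuvre that follows a closed curve in $\mathbb T^n$ has $\det dg=\exp(-\oint\varpi)$ at its starting point. Consequently,
$$\oint\varpi\ne0\ \text{ on some closed curve}\quad\Longrightarrow\quad k=\infty. \tag{19}$$

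This condition is $C^1$-open. To see that it is dense, let
$$M_0=\begin{bmatrix}2&\sin q_2\\ \sin q_2&2\end{bmatrix}\oplus I_{n-2}.$$
Its integral over the $q_1$-circle through the origin equals $\pi$. For any $M$, the same integral for $(1-t)M+tM_0$ is analytic in $t\in[0,1]$ and is nonzero at $t=1$. It is therefore nonzero for arbitrarily small $t>0$. ∎

**Remark 1.** The lower bound uses only arbitrarily small initial position errors, so it also holds when angles are compared modulo $2\pi$. It does depend on measuring the error in the pH state. In the variables $(q,\dot q)$, computed torque gives an overshoot that is independent of $\omega$.

We now return to the question of shrinking a Riemannian distance.

**Proposition 2.** Consider system (1) with a smooth periodic inertia matrix of depth $k$. Let $d$ be the distance on $\mathbb R^{2n}$ induced by a metric with $\underline mI\le\Pi\le\overline mI$. The metric may depend on the state, the time and the reference, but the bounds $\underline m,\overline m>0$ may not. If some controller makes $d(x,x_d)$ nonincreasing for every initial state and every reference of speed $\omega$, then
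$$\overline m/\underline m\ \ge\ \omega^{2-2^{2-k}}/c .$$

*Proof:* We have $\sqrt{\underline m}\,|\tilde x|\le d(x,x_d)\le\sqrt{\overline m}\,|\tilde x|$. Hence $\Gamma_0(\omega)^2\le\overline m/\underline m$, and Proposition 1(2) applies. ∎

**Remark 2.** For fixed gains, the metric in Proposition 2 of Reyes-Báez et al. (2017) has bounds that are independent of the reference. If $k\ge2$, no controller can therefore make that distance nonincreasing for all references. The proof given there compares $x$ with $(q_d,M(q)\dot q_d)$, which can differ from $x_d$ by a term of order $\omega|\tilde q|$. Exponential convergence to each reference of bounded speed is not affected.

## 4. Case of study: SCARA robot

Consider the robot of Reyes-Báez et al. (2017), with $q=(\theta_1,\theta_2,q_3)$ and
$$M=\begin{bmatrix}I_1+I_2+2I_3\cos\theta_2&I_2+I_3\cos\theta_2&0\\ I_2+I_3\cos\theta_2&I_2&0\\0&0&M_{33}\end{bmatrix}.$$
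Here $I_1=(m_2+m_3)l_1^2$, $I_2=m_3l_2^2$, $I_3=m_3l_1l_2$, and $M_{33}$ is constant. All parameters are positive, so $I_1I_2>I_3^2$.

On a full turn of the shoulder with the elbow fixed,
$$\oint\varpi=2\pi\,\frac{M_{11}M_{12}'-M_{12}M_{11}'}{M_{11}M_{22}-M_{12}^2}=2\pi\,\frac{I_3(I_2-I_1)\sin\theta_2}{I_1I_2-I_3^2\cos^2\theta_2},$$
where the prime denotes $\partial/\partial\theta_2$. If $I_1\ne I_2$, the depth is infinite by (19).

If $I_1=I_2$, then $I_2>I_3$, and
$$z_1=(I_2\theta_2-I_3\sin\theta_2,\ q_3),\qquad z_2=2\theta_1+\theta_2$$
are global coordinates with periodic Jacobian. They satisfy
$$\dot z_1=(2p_2-p_1,\ p_3/M_{33}),\qquad \dot z_2=\frac{p_1}{I_2+I_3\cos\theta_2}.$$
Since $\theta_2$ is a function of $z_1$, this is a triangular form with two blocks.

A form with one block would give $d\Psi=BM$ with $B$ constant, so the rows of $M$ would be gradients. This fails, because $\partial M_{11}/\partial\theta_2\not\equiv0$ while $\partial M_{12}/\partial\theta_1=0$. The depth is therefore two.

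By Proposition 1, up to constant factors,
$$\Gamma_\beta(\omega)\asymp\begin{cases}\sqrt\omega&\text{if }(m_2+m_3)l_1^2=m_3l_2^2,\\ \omega&\text{otherwise.}\end{cases}$$
In the balanced case, the optimal order is attained by (9) and (12) with $\kappa_1=\beta+b\sqrt\omega$ and $\kappa_2=\beta$.

## 5. Conclusions

We determined the least position-momentum overshoot, up to constant factors, for fully-actuated pH systems with smooth periodic inertia. Its order in the reference speed is $\omega^{1-2^{1-k}}$, where the depth $k$ depends only on the inertia matrix. A static sliding-manifold controller attains this order, and neither memory nor preview of the reference improves it. We did not treat non-periodic inertia matrices, or bounds on the force or on the reference acceleration.
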